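# A WASSERSTEIN GRADIENT FLOW WHICH PROVIDES OPTIMAL TRANSPORT IN DIMENSION $d\ge 2$ IS A DISPLACEMENT INTERPOLATION, UP TO HOMOTHETIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lavenant and Santambrogio proved that the flow map of the Fokker-Planck equation is not always an optimal transport map, and Cozzi and Santambrogio proved the same for the sliced-Wasserstein flow. We consider an arbitrary Wasserstein gradient flow on $\mathbb R^d$, $d\ge2$, whose velocity is smooth in space and continuous with respect to the density. Suppose that its flow map is the Brenier map for an open set of smooth positive initial data, and remains so when the flow is restarted shortly afterwards. We show that the velocity is then a linear combination of the Brenier map itself, a dilation and a translation. For $d\geq3$ no energy is needed: it is enough that the velocity be a gradient. We also let the cost vary. On a closed manifold, take a cost which vanishes only on the diagonal and is smooth and non-degenerate near it. If a gradient flow has the above property near a strict minimizer of its energy, then the cost is a multiple of the squared distance near the diagonal, and the energy is locally a function of the Wasserstein distance to the minimizer. Finally, optimal transport from all smooth positive data is provided by no such gradient flow for the costs $|x-y|^p$, $1<p\neq2$, and by no autonomous local equation for $p=2$.

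*2020 Mathematics Subject Classification.* 49Q22, 35B40, 35N10.

Let $M$ be either $\mathbb R^d$ or a closed connected Riemannian manifold of dimension $d$, with metric $g$. We always assume $d\ge2$. We fix a continuous cost $c\ge0$ on $M\times M$, which on $\mathbb R^d$ will be $|x-y|^p/p$ with $1<p<\infty$. Let $\mathcal P$ be the set of probability measures with a smooth positive density, and with a finite moment of order $p$ if $M=\mathbb R^d$. We fix a target $\gamma\in\mathcal P$.

A *velocity law* attaches a smooth vector field $v_\mu$ to each $\mu$ in a subset of $\mathcal P$. It moves an initial measure $\mu$ according to

$$\frac{\partial S_t}{\partial t}=v_{\mu_t}\circ S_t,\qquad \mu_t=S_t\#\mu,\qquad S_0=\mathrm{Id}. \tag{1}$$

The *flow map* is the pointwise limit $S_\infty$ of $S_t$ as $t\to+\infty$. The main example is the Wasserstein gradient flow [1] of an energy $F$, for which

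$$v_\mu=\nabla\psi_\mu,\qquad \psi_\mu=-\frac{\delta F}{\delta\mu}. \tag{2}$$

When $F$ is the entropy relative to $\gamma$, the curve $(\mu_t)$ solves the Fokker-Planck equation.

**Question 1.** *For which energies $F$, and for which costs $c$, does $S_\infty$ minimize $\int c(x,T(x))\,\mathrm d\mu(x)$ among the maps $T$ such that $T\#\mu=\gamma$?*

On the real line every flow map is monotone, which is why we exclude $d=1$. In higher dimension there is a tautological example. Let $T_\mu$ be the optimal map from $\mu$ to $\gamma$ for the quadratic cost, and take $F=\frac12W_2^2(\cdot,\gamma)$. Then $v_\mu=T_\mu-\mathrm{Id}$, and $S_t=e^{-t}\mathrm{Id}+(1-e^{-t})T_\mu$ is McCann's displacement interpolation [11]. To run this flow one must already know the optimal map. The aim of this note is to show that, under mild regularity assumptions, there is essentially no other example.

**Comparison with previous counterexamples.** For the Fokker-Planck equation, Kim and Milman [9] expected the flow map not to be optimal. Tanana [14] confirmed this for an anisotropic Gaussian target. For the standard Gaussian, optimality was conjectured in [7] and disproved by Lavenant and Santambrogio [10]. Cozzi and Santambrogio [4] then adapted the argument to the sliced-Wasserstein flow. Each of these works deals with the quadratic cost and one type of energy, and builds a counterexample from the explicit form of the velocity. We know of no earlier result for general energies or other costs.

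Our starting point comes from [14, 10]: restart the flow at time $t$ and differentiate the optimality condition in $t$. For the quadratic cost this shows that $Dv_\mu$ commutes with $DT_\mu$. Having no formula for $v_\mu$, we read this relation as a linear constraint on the differential of $F$, and we compute the integrability conditions of that constraint.

**Assumptions on $v$ and on the flow.** A *trajectory* is a solution of (1) made of diffeomorphisms, such that $S$, $\partial_tS$ and all their spatial derivatives are continuous on $[0,\infty)\times M$.

We say that $\mu_n\to\mu$ *smoothly* if the differences $\mu_n-\mu$ are supported in a fixed compact set and tend to $0$ with all their derivatives. A set $\mathcal U\subset\mathcal P$ is *open* if every sequence of $\mathcal P$ converging smoothly to a point of $\mathcal U$ eventually lies in $\mathcal U$. Open Wasserstein balls qualify, and so does any class defined by conditions on the tails. A *variation* is a family $(\mu_s)$ in $\mathcal U$, indexed by a connected open subset of some $\mathbb R^m$, smooth in $(s,x)$ and independent of $s$ outside a compact subset of $M$.

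A law is *continuous* on $\mathcal U$ if $v_{\mu_n}\to v_\mu$ in $C^1_{\rm loc}$ whenever $\mu_n\to\mu$ smoothly in $\mathcal U$. It is *potential* if each $v_\mu$ is a gradient $\nabla\psi_\mu$. By a *gradient flow* we mean a continuous potential law for which there is $F:\mathcal U\to\mathbb R$ such that, along every variation,

$$\partial_{s_r}F(\mu_s)=-\int\psi_{\mu_s}\,\partial_{s_r}\mu_s . \tag{3}$$

This is the precise meaning of (2). We assume neither convexity, nor locality, nor second derivatives of $F$.

**Definition 2.** *A law provides optimal transport on $\mathcal U$ if from each $\mu\in\mathcal U$ starts a trajectory such that $S_\infty$ exists and, for all small $t\ge0$, the map $S_\infty\circ S_t^{-1}$ is optimal from $\mu_t$ to $\gamma$. It does so globally if this holds for all $t\ge0$ and $\mu_t$ stays in $\mathcal U$.*

The map $S_\infty\circ S_t^{-1}$ is the flow map issued from $\mu_t$. Hence a law whose flow maps are optimal for all data in a class preserved by the evolution, as conjectured in [7], provides optimal transport globally on that class.

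**Motivation and results.** Gradient flows produce transport maps from velocities which are often easy to evaluate. After [10, 4], one could hope that a better energy would make these maps optimal, or that they are optimal for some other cost. The first theorem addresses the choice of the energy.

**Theorem 3.** *Let $M=\mathbb R^d$, $d\ge2$, with the quadratic cost. Suppose that a gradient flow provides optimal transport on an open set $\mathcal U$. Then for every $\mu\in\mathcal U$ there are $a,b\in\mathbb R$ and $z\in\mathbb R^d$ such that*

$$v_\mu(x)=a\,T_\mu(x)+b\,x+z\qquad\text{for all }x\in\mathbb R^d. \tag{4}$$

*The energy is constant along every variation which preserves $W_2(\mu,\gamma)$, $\int x\,\mathrm d\mu$ and $\int|x|^2\mathrm d\mu$. If $d\ge3$, then (4) holds for every continuous potential law which provides optimal transport on $\mathcal U$.*

We call a map $x\mapsto bx+z$ a *homothety*. Such a term has to be allowed in (4), since translating or dilating the source does not affect optimality.

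Theorem 3 also describes the trajectories. As long as $\mu_t\in\mathcal U$ and $T_{\mu_t}=T_\mu\circ S_t^{-1}$, equation (1) reads $\partial_tS_t=a_tT_\mu+b_tS_t+z_t$. While $T_{\mu_t}$ is not a homothety, the coefficients are continuous by linear independence, and so

$$S_t(x)=\alpha_tx+\beta_tT_\mu(x)+\zeta_t$$

with $\alpha_t,\beta_t\in\mathbb R$ and $\zeta_t\in\mathbb R^d$. Up to a homothety, $S_t$ moves on the line of the displacement interpolation.

The next two theorems address the choice of the cost.

**Theorem 4.** *Let $M$ be closed, $d\ge2$. Assume that $c$ vanishes exactly on the diagonal, and that near the diagonal it is smooth with $\det D^2_{xy}c\ne0$. Suppose that the gradient flow of $F$ provides optimal transport on an open set $\mathcal U\ni\gamma$, and that $F(\mu)>F(\gamma)$ for $\mu\in\mathcal U\setminus\{\gamma\}$. Then $c$ is a constant multiple of $\operatorname{dist}^2$ near the diagonal, and $F$ is a function of $W_2(\cdot,\gamma)$ in a neighborhood of $\gamma$.*

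**Theorem 5.** *Let $M=\mathbb R^d$, $d\ge2$, and $1<p\ne2$. Suppose that a gradient flow provides optimal transport on an open set $\mathcal U$, and let $\mu\in\mathcal U$ have a smooth diffeomorphism $T$ as optimal map. Then $v_\mu(x)=0$ whenever $T(x)\neq x$. Consequently, no gradient flow provides optimal transport globally on an open set containing such a measure $\mu\ne\gamma$, for instance a translate of $\gamma$.*

Lastly, for local equations the gradient structure can be dropped.

**Proposition 6.** *Let $M=\mathbb R^d$, $d\geq 2$, with the quadratic cost, and let $v_\mu(x)$ be a smooth function of $x$ and of finitely many derivatives of $\mu$ at $x$. If this law provides optimal transport on an open set $\mathcal U\neq\emptyset$, then $v_\mu$ is a homothety for all $\mu\in\mathcal U$. In particular, it cannot do so globally.*

The remainder of the note proves these four statements.

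**Notations and some results on optimal transport.** In coordinates, Latin and Greek subscripts on $c$ stand for derivatives in $x$ and $y$, and repeated indices are summed. Densities and adjoints refer to the Lebesgue measure of the chart. For an endomorphism $C$ and a covector $k$ we write $(C^\top k)_j=C^i_jk_i$. Where $(c_{i\alpha})$ has an inverse $(c^{\alpha i})$, we call $c$ *non-degenerate* and set

$$\Gamma^i_{jl}(x,y)=c^{\alpha i}c_{jl\alpha}.$$

For fixed $y$ these are the Christoffel symbols of a connection in $x$, which appears in the work of Kim and McCann [8].

Let a smooth diffeomorphism $T$ be optimal between two elements of $\mathcal P$. Its graph is $c$-cyclically monotone, so there is a Kantorovich potential $u:M\to\mathbb R$ with

$$c(x',T(x))-u(x')\ \ge\ c(x,T(x))-u(x)\qquad\text{for all }x,x', \tag{5}$$

see [13, Section 1.6]. Exchanging $x$ and $x'$ bounds $u(x')-u(x)$ on both sides. Hence $du(x)=d_xc(x,T(x))$ wherever $c$ is $C^1$ near the graph. Where $c$ is smooth and non-degenerate, the Hessian of $c(\cdot,T(x))-u$ at its minimum point $x$ is

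$$A_{ij}(x)=-c_{i\alpha}(x,T(x))\,\partial_jT^\alpha(x), \tag{6}$$

which is therefore symmetric and positive definite.

We work with $\mu\in\mathcal U$, its optimal map $T$ and a connected open set $O$, in one of three situations.

* **(a)** $M=O=\mathbb R^d$, $p=2$, and $\mu$ is arbitrary. The Brenier map [2] between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism, by Caffarelli's theory as extended in [3].
* **(b)** The setting of Theorem 4, with $\mu=\gamma$, $T=\mathrm{Id}$, $u=0$ and $O=M$.
* **(c)** The setting of Theorem 5, where $O$ is a ball on which $T$ has no fixed point.

In each case $c$ is smooth and non-degenerate near the graph of $T$ over $O$. We use the following standard perturbations.

**Lemma 7.** *Let $K\subset O$ be compact, and let $w$ be smooth, supported in $K$ and small in $C^2$. The equation*

$$d_xc(x,T_w(x))=d_xc(x,T(x))-dw(x) \tag{7}$$

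*defines a smooth diffeomorphism $T_w$ close to $T$ and equal to it outside $K$. It is the unique optimal map from $\mu_w=T_w^{-1}\#\gamma$ to $\gamma$.*

*Proof.* The implicit function theorem gives $T_w$, which is $C^1$ close to $T$, hence a diffeomorphism. Set $\phi_w(y)=\inf\,(c(\cdot,y)-u+w)$. By (5), $\phi_0$ is continuous.

In situations (a) and (c), take $y'=y+(x-y)/|x-y|$. Then
$$c(x,y)-u(x)\ge c(x,y)-c(x,y')+\phi_0(y')\to+\infty\qquad\text{as }|x|\to\infty,$$
so the infimum is attained. At a minimizer $x$ we have $d_xc(x,y)=du(x)-dw(x)$. As $d_xc(x,\cdot)$ is injective, $y=T_w(x)$. In situation (b), a minimizer satisfies $c(x,y)\le2\|w\|_\infty$. Thus $(x,y)$ is close to the diagonal, where the same injectivity holds.

Therefore $c(x,y)\ge(u-w)(x)+\phi_w(y)$, with equality exactly on the graph of $T_w$. Both potentials are integrable, because each is bounded above by an integrable function and their sum along the graph is nonnegative. Optimality and uniqueness follow by integration. □

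A subscript $w$ will mark the objects attached to $\mu_w$. Since $\mathcal U$ is open and $(T_w)_{w'}=T_{w+w'}$, everything proved below for $\mu$ also applies to $\mu_w$ when $w$ is small in $C^\infty$. Differentiating (7) in $x$ gives

$$A_w=A+D^2w+D^2_xc(x,T_w)-D^2_xc(x,T). \tag{8}$$

A dot denotes the derivative at $s=0$ along the perturbations $sw$. From (7) and (8),

$$\dot T^\alpha=-c^{\alpha l}\partial_lw,\qquad \dot A_{ij}=\partial_{ij}w-\Gamma^l_{ij}\partial_lw,\qquad \dot\mu=Hw:=\nabla\cdot(\mu A^{-1}dw). \tag{9}$$

The last formula holds because the maps $T_{sw}^{-1}\circ T$, which push $\mu$ onto $\mu_{sw}$, have initial velocity $-A^{-1}dw$.

**A necessary condition and its variations.** From now on the law provides optimal transport on $\mathcal U$. With $v=v_\mu$, we define two fields of endomorphisms on $O$:

$$G=g^{-1}A,\qquad E^i_j=\partial_jv^i+\Gamma^i_{jl}(x,T(x))\,v^l .$$

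In situation (a), $G=DT$ and $E=Dv$. The next lemma extends the condition of [10] to general costs.

**Lemma 8.** *On $O$, the bilinear form $AE$ is symmetric and the $1$-form $Av$ is closed.*

*Proof.* By uniqueness, $S_\infty=T$ almost everywhere. So $T\circ S_t^{-1}$ is optimal for small $t$, and its tensor (6) is symmetric. Near a given point of $O$, this reads $c_{i\alpha}(S_t,T)\,dS_t^i\wedge dT^\alpha=0$. The derivative at $t=0$ is
$$c_{i\alpha}E^i_j\,dx^j\wedge dT^\alpha=0,$$
which is the first claim. Since $c_{i\alpha\beta}\,dT^\beta\wedge dT^\alpha=0$, the left-hand side also equals $d(c_{i\alpha}v^i\,dT^\alpha)=-d(Av)$. □

In a chart of $O$, fix a pair $i<j$, write $\operatorname{curl}\theta=\partial_i\theta_j-\partial_j\theta_i$, and define two scalar operators of order at most two:

$$Lf=\operatorname{curl}(G^\top df),\qquad Nf=\operatorname{curl}(E^\top df).$$

We denote by $\tilde L,\tilde N$ the operators given by another pair of indices. By (9), $\dot Av=d(v^l\partial_lw)-E^\top dw$, so that

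$$\operatorname{curl}(\dot Av)=-Nw. \tag{10}$$

For a potential law we have $Av=G^\top d\psi$. Lemma 8 and (10) then become

$$L_w\psi_w=0,\qquad \dot L\psi=-Nw. \tag{11}$$

We know nothing about the derivative of $\psi_w$ in $w$, which may not even exist. The following identities do not involve it.

**Lemma 9.** *Let the law be continuous and potential. All functions below are smooth and compactly supported in the chart.*

1. *If $L^*\chi=\tilde L^*\tilde\chi$, then $N^*\chi=\tilde N^*\tilde\chi$.*
2. *If the law is a gradient flow and $Hw_r=L^*\chi_r$ for $r=1,2$, then $\int\chi_1Nw_2=\int\chi_2Nw_1$.*

*Proof.* Normalize the potentials $\psi_w$ to vanish at a fixed point, so that they depend continuously on $w$.

For every $w$, (11) gives $\int\psi_{sw}\,(L_{sw}^*\chi-\tilde L_{sw}^*\tilde\chi)=0$. The factor in parentheses vanishes at $s=0$. Dividing by $s$ and letting $s\to0$, we get $\int\chi Nw=\int\tilde\chi\tilde Nw$. This proves the first claim.

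For the second, index by $s=(s_1,s_2)$ the objects attached to $s_1w_1+s_2w_2$, and let $\Phi(s)=F(\mu_s)$. By (3) and (11),
$$\partial_{s_r}\Phi(s)=-\int\psi_s\,\big(\partial_{s_r}\mu_s-L_s^*\chi_r\big).$$
The factor in parentheses is smooth, and vanishes at $s=0$ by (9). As $\psi_s$ is continuous in $s$, both partial derivatives of $\Phi$ are differentiable at $0$, with
$$\partial_{s_{r'}}\partial_{s_r}\Phi(0)=-\int\psi\,\partial_{s_{r'}}\partial_{s_r}\mu_s\big|_{s=0}-\int\chi_rNw_{r'}.$$
By Young's theorem on mixed derivatives, this expression is symmetric in $r,r'$. □

**From integral identities to symbols.** To use Lemma 9 we need many compactly supported solutions of its hypotheses. They come from the classical existence of common multiples of differential operators, known as Ore's condition [12].

**Lemma 10.** *Let $R_1,R_2$ be scalar second order operators with smooth coefficients, whose principal symbols are nonzero polynomials at every point. Every nonempty open set has a nonempty open subset on which $R_1P=R_2Q$, where $P,Q$ are differential operators of the same order whose principal symbols are nonzero at every point.*

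*Proof.* We look for $P^*,Q^*$ of order at most $m$ with $P^*R_1^*=Q^*R_2^*$. The coefficients of $P^*$ and $Q^*$ are not differentiated in this equation. At each point it is a homogeneous linear system with $2\binom{m+d}{d}$ unknowns and $\binom{m+d+2}{d}$ equations. For large $m$ the unknowns are more numerous. Near a point where the rank is maximal, there is thus a smooth nonvanishing solution.

Take the highest order at which some coefficient of $P^*$ or $Q^*$ is not identically zero, and restrict to an open set where that coefficient does not vanish. Comparing principal symbols shows that both operators have exactly this order at every point. □

We recall the rules for subprincipal symbols, see [5]. Let $R$ have order at most $m$, and replace $\partial_j$ by a variable $k_j$. Let $r(x,k)$ and $r_-(x,k)$ be the parts of degree $m$ and $m-1$, and set
$$r'=r_--\tfrac12\,\partial_x\cdot\partial_kr,\qquad \{r_1,r_2\}=\partial_kr_1\cdot\partial_xr_2-\partial_xr_1\cdot\partial_kr_2 .$$
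By the Leibniz rule, the pairs $(r,r')$ attached to $R_1R_2$ and to $R^*$ are respectively

$$\big(r_1r_2,\ r_1'r_2+r_1r_2'+\tfrac12\{r_1,r_2\}\big)\qquad\text{and}\qquad(-1)^m(r,-r'). \tag{12}$$

Let $h,\ell,n$ be the second order symbols of $H,L,N$:
$$h=\mu\,A^{-1}(k,k),\qquad \ell=k_i(G^\top k)_j-k_j(G^\top k)_i,\qquad n=k_i(E^\top k)_j-k_j(E^\top k)_i .$$
The form $h$ is positive definite, and $h'=0$ because $H^*=H$.

**Lemma 11.** *For a continuous potential law, $n\tilde\ell=\tilde n\ell$ at every point where the polynomials $\ell$ and $\tilde\ell$ are nonzero. For a gradient flow, at every point where $\ell$ is nonzero and for all $k\neq 0$,*

$$\Big\{\frac nh,\frac\ell h\Big\}=2\,\frac{n\ell'-\ell n'}{h^2}. \tag{13}$$

*Proof.* By continuity, it is enough to argue on the open sets given by Lemma 10. Let $\mathsf p,\mathsf q$ be the principal symbols of $P,Q$.

If $L^*P=\tilde L^*Q$, then $N^*P=\tilde N^*Q$ by Lemma 9. Hence $\ell\mathsf p=\tilde\ell\mathsf q$ and $n\mathsf p=\tilde n\mathsf q$, which gives the first claim.

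Now let $HP=L^*Q$, and set $\rho=\ell/h$. By (12), $\mathsf p=\rho\mathsf q$ and
$$h\mathsf p'+\tfrac12\{h,\mathsf p\}=\ell\mathsf q'-\ell'\mathsf q+\tfrac12\{\ell,\mathsf q\}.$$
Equivalently,

$$\mathsf q\mathsf p'-\mathsf q'\mathsf p=-\frac{\mathsf q^2\ell'}{h}+\frac{\mathsf q}2\{\rho,\mathsf q\}-\frac{\mathsf q^2}{2h}\{h,\rho\}. \tag{14}$$

Apply Lemma 9 with $w_r=P\zeta_r$ and $\chi_r=Q\zeta_r$, for arbitrary test functions $\zeta_r$. It shows that $Q^*NP$ is symmetric. The orders of the three factors add up to an even number, so by (12) its subprincipal symbol vanishes:
$$\mathsf q\mathsf p\,n'+n(\mathsf q\mathsf p'-\mathsf q'\mathsf p)+\tfrac12\big(\mathsf q\{n,\mathsf p\}+\mathsf p\{\mathsf q,n\}+n\{\mathsf q,\mathsf p\}\big)=0 .$$
The last parenthesis equals $\mathsf q^2\{n,\rho\}+n\mathsf q\{\mathsf q,\rho\}$. When we insert (14), the derivatives of $\mathsf q$ cancel. Dividing by $\mathsf q^2$ leaves
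$$\frac{\ell n'-n\ell'}{h}+\frac12\{n,\rho\}-\frac n{2h}\{h,\rho\}=0,$$
which is (13). □

**Rigidity of the velocity.** The three theorems rest on the following statement.

**Proposition 12.** *Assume that the law is a gradient flow, or that it is continuous and potential and we are in situation (a) with $d\ge3$. If $G$ is not scalar at some point of $O$, there are constants $a,b$ such that*
$$E=aG+b\,\mathrm{Id}\qquad\text{on }O.$$

*Proof.* Call a point *simple* if $G$ has $d$ distinct eigenvalues $\lambda_1,\dots,\lambda_d$ there. In coordinates which diagonalize $G$ at such a point, $\ell=(\lambda_j-\lambda_i)k_ik_j$ at that point. So Lemma 11 applies nearby to all pairs $i<j$.

*Step 1: if $d\ge3$, then $E\in\operatorname{span}(G,\mathrm{Id})$ at simple points.* By Lemma 11, the rational function $n/\ell$ of $k$ does not depend on the pair $i<j$. Its reduced denominator divides $k_1k_2$, $k_1k_3$ and $k_2k_3$. Being homogeneous of degree zero, it is a constant $a$. Then $(E-aG)^\top k$ is parallel to $k$ for every $k$, so $E-aG$ is scalar.

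*Step 2: the same holds if $d=2$.* Near a simple point, choose coordinates centered at that point whose coordinate lines follow the two eigendirections of $G$. This is always possible for two transverse line fields on a surface. The matrices $G$, $A$ and $g$ are then diagonal. With $\delta=\lambda_2-\lambda_1$ and $\tau=\operatorname{tr}G$,
$$Lf=\partial_1(\lambda_2\partial_2f)-\partial_2(\lambda_1\partial_1f),\qquad \ell=\delta k_1k_2,\qquad \ell'=\tfrac12(k_2\partial_1\tau-k_1\partial_2\tau).$$
By Lemma 8 we may set $e=A_{11}E^1_2/\mu=A_{22}E^2_1/\mu$. We must show that $e(0)=0$.

The ratio $n/h$ equals $e$ at $k=(1,0)$, and $-e$ at $k=(0,1)$. At these two covectors, (13) gives $\delta\,\partial_2e=e\,\partial_2\tau$ and $\delta\,\partial_1e=-e\,\partial_1\tau$. That is,
$$de=e\,\vartheta,\qquad \vartheta=\big((2G-\tau\,\mathrm{Id})^{-1}\big)^{\top}d\tau .$$
It follows that $e\,d\vartheta=0$. The form $\vartheta$ is intrinsic, so we have shown that $E$ commutes with $G$ at every simple point where $d\vartheta\ne0$.

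To remove this restriction we use a quartic perturbation, as in the counterexample of [10]. Let $w=x_1^3x_2$ near $0$. By (7) and (8), $A_{sw}=A+sD^2w+O(|x|^3)$. Hence $G_{sw}=G+O(|x|^2)$ and $\tau_{sw}=\tau+6s\,g^{11}(0)\,x_1x_2+O(|x|^3)$, so that
$$d\vartheta_{sw}(0)=d\vartheta(0)+12s\,\frac{g^{11}(0)}{\delta(0)}\,dx_1\wedge dx_2 .$$
This is nonzero for all small $s\ne0$. Thus $E_{sw}(0)$ commutes with $G_{sw}(0)=G(0)$. By continuity of the law, so does $E(0)$.

*Step 3: the coefficients are locally constant.* On the set of simple points we now have $E=aG+b\,\mathrm{Id}$, with smooth functions $a,b$. Then $n=a\ell$ and $n'=a\ell'+\sigma$, where $\sigma$ is linear in $k$. For a gradient flow, (13) becomes
$$\ell\,\{a,h\}=h\,\big(\{a,\ell\}+2\sigma\big).$$
Since $d\ge2$, the positive definite form $h$ is an irreducible real polynomial. It does not divide $\ell$, which is a nonzero quadratic form vanishing on the eigenvectors of $G^\top$. So it divides the linear form $\{a,h\}=-2\mu A^{-1}(da,k)$, and this forces $da=0$. Then $\sigma=0$. For constant $a$ we have $\sigma=k_j\partial_ib-k_i\partial_jb$, whence $db=0$.

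For a potential law in situation (a), we have $D^2\psi=a\,DT+b\,\mathrm{Id}$, and $DT$ is a Hessian. In an orthonormal eigenbasis at a simple point, the symmetry of third derivatives gives $\lambda_j\partial_ia+\partial_ib=0$ for all $j\ne i$. If $d\ge3$, two values of $j$ are available, and again $da=db=0$.

*Step 4: the constants are global.* Fix $x_0\in O$ where $G$ is not scalar. Let $x_1\in O$ be arbitrary, and join the two points by a smooth path $x(t)$ in $O$. By (9) and compactness, there is a finite dimensional space $Y\subset C_c^\infty(O)$ such that, for every $t$, the map $w\mapsto\dot A(x(t))$ sends $Y$ onto the symmetric matrices. In an orthonormal frame along the path, $(t,w)\mapsto A_w(x(t))$ is then a submersion for small $w\in Y$.

The symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. Their preimage has dimension at most $\dim Y-1$, so its projection on $Y$ is negligible. Hence there are $w\to0$ in $Y$ for which the whole path is simple. By the previous steps, $E_w=a_wG_w+b_w\mathrm{Id}$ at $x_0$ and at $x_1$, with the same coefficients.

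Since $G(x_0)$ and $\mathrm{Id}$ are linearly independent, $(a_w,b_w)$ converges to a pair $(a,b)$ determined by $E(x_0)$. In the limit, $E(x_1)=aG(x_1)+b\,\mathrm{Id}$. □

**The quadratic cost.** We use the elementary fact that, for $d\ge2$, a smooth map of $\mathbb R^d$ whose Jacobian matrix is everywhere scalar is a homothety.

*Proof of Theorem 3.* If $T_\mu$ is not a homothety, Proposition 12 gives $Dv_\mu=aDT_\mu+b\,\mathrm{Id}$, which is (4).

If it is one, take $w\ne0$ supported in a ball. For small $s\ne0$, the map $T_\mu+s\nabla w$ is not a homothety. By the first case, $Dv_{\mu_{sw}}$ is a constant scalar matrix outside the ball. The same is true of $Dv_\mu$ by continuity. Using two disjoint balls, we see that $v_\mu$ is a homothety, so (4) holds again.

As $T_\mu=\mathrm{Id}-\nabla u$, formula (4) says that $\psi_\mu$ is a combination of $u$, $|x|^2$ and an affine function. Along a variation, duality gives

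$$\tfrac12W_2^2(\mu_{s'},\gamma)-\tfrac12W_2^2(\mu_s,\gamma)\ \ge\ \int u_s\,\mathrm d(\mu_{s'}-\mu_s). \tag{15}$$

If the distance is preserved, the right-hand side is maximal at $s'=s$, so $\int u_s\,\partial_s\mu_s=0$. If the two moments are preserved as well, then $\partial_sF(\mu_s)=0$ by (3). □

*Proof of Proposition 6.* Here $\dot v$ exists, and is a differential operator applied to $\dot\mu=Hw$. Differentiate the identity $\operatorname{curl}(A_{sw}v_{sw})=0$ of Lemma 8. By (10), we obtain $N=RH$ for some differential operator $R$. Comparing orders, $R$ is the multiplication by a function, so $n$ is a multiple of $h$ at each point.

Since $AE$ is symmetric, $E^\top$ has a real eigenvector, on which $n$ vanishes while $h$ does not. Hence $n=0$ for all pairs $i<j$. This means that $E=Dv$ is scalar, so $v$ is a homothety.

If the trajectories stayed in $\mathcal U$, all the maps $S_t$ and $S_\infty$ would be homotheties. But $\mathcal U$ contains measures whose optimal map is not a homothety. □

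**Other costs.** We now turn Proposition 12 into an equation on the cost. In situation (b) let $B=M$. In situation (c) let $B$ be an open ball with $\overline B\subset O$. Let $\mathcal W$ be a convex open neighborhood of $0$ in the space of smooth functions supported in $\overline B$, so small that Lemma 7 applies and $\mu_w\in\mathcal U$.

Let $X$ be the Hilbert space of triples $\xi=(Z,a,b)$, where $Z$ is a gradient field of class $H^1$ on $B$ and $a,b\in\mathbb R$. We set
$$V_\xi(x,y)=Z(x)-a\nabla_xc(x,y),\qquad (\mathcal E_\xi)^i_j(x,y)=\partial_{x_j}V_\xi^i+\Gamma^i_{jl}V_\xi^l-b\,\delta^i_j ,$$
and define $\mathcal D_w:X\to L^2(B)$ by $\mathcal D_w\xi=\mathcal E_\xi(x,T_w(x))$.

Suppose that $G_w$ is not everywhere scalar. By (8), this holds for an open dense set of $w\in\mathcal W$. Take $a,b$ from Proposition 12 and $Z=v_w+a\nabla u_w$. The chain rule and (6) give $\mathcal D_w\xi=E_w-aG_w-b\,\mathrm{Id}$. Thus

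$$v_w(x)=V_\xi(x,T_w(x))\ \text{ on }B,\qquad\text{for some }\xi\in\ker\mathcal D_w. \tag{16}$$

The operator $\mathcal D_w$ is the derivative of $Z$ plus terms of order zero in $\xi$, whose coefficients are smooth functions of $(x,T_w(x))$. By Rellich's theorem it has a closed range and a finite dimensional kernel. The dimension of the kernel is upper semicontinuous in $w$, and its elements are smooth by bootstrap.

**Lemma 13.** *Suppose that $\dim\ker\mathcal D_w$ is constant on a convex open set $\mathcal W'\subset\mathcal W$. Then $\ker\mathcal D_w$ does not depend on $w\in\mathcal W'$, and its elements satisfy $\mathcal E_\xi=0$ in a neighborhood of the graph of $T_w$ over $B$.*

*Proof.* Fix $w_0\in\mathcal W'$ and $\xi\in\ker\mathcal D_{w_0}$. Given a direction $w$, write $\mathcal D_s$ for $\mathcal D_{w_0+sw}$. By (9), $\frac{d}{ds}\mathcal D_s\xi\,|_{s=0}=\mathcal R\,dw$, where $\mathcal R(x)$ is a linear map from covectors to endomorphisms which does not depend on $w$. We claim that $\mathcal R=0$.

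Let $X'$ be the orthogonal complement of $\ker\mathcal D_0$. For small $s$, the operators $\mathcal D_s$ are uniformly bounded below on $X'$. The projection from $\ker\mathcal D_s$ to $\ker\mathcal D_0$ is therefore injective, hence bijective. This gives $\xi_s\in\ker\mathcal D_s$ with $\xi_s-\xi\in X'$ and

$$\|\xi_s-\xi\|\le C\|\mathcal D_s\xi\|=O(s). \tag{17}$$

Then $\mathcal D_0\xi_s/s=-(\mathcal D_s-\mathcal D_0)\xi_s/s$ converges to $-\mathcal R\,dw$. So $\mathcal R\,dw$ lies in the range of $\mathcal D_0$, for every $w$.

In a chart of $B$, take $w=\omega^{-1}\chi(x)\sin(\omega k\cdot x)$, where $\chi$ is a cutoff, $k\ne0$ and $\omega\to\infty$. Then $\mathcal R\,dw$ tends weakly to $0$ in $L^2$. Its preimage $(\nabla f_\omega,a_\omega,b_\omega)\in X'$ tends weakly to $0$ as well. By Rellich's theorem,
$$df_\omega\to0\qquad\text{and}\qquad D^2f_\omega-\chi\cos(\omega k\cdot x)\,g\mathcal Rk\to0$$
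strongly in $L^2_{\rm loc}$ of the chart. For every test function $\varphi$ we deduce
$$\frac12\int\varphi\chi\,g\mathcal Rk=\lim_{\omega\to\infty}\int\varphi\cos(\omega k\cdot x)\,D^2f_\omega .$$
The right-hand side is symmetric. It annihilates every vector $\nu$ with $k\cdot\nu=0$, as an integration by parts in the direction $\nu$ shows. Hence, at each point, the matrix $r(k)=g\mathcal Rk$ is a multiple of $k\otimes k$. In particular $r_{11}(k)k_2^2=r_{22}(k)k_1^2$. As $r$ is linear in $k$, this forces $r_{11}=0$. Thus $r(k)=0$ whenever $k_1\neq0$, and the claim follows.

Now (17) improves to $O(s^2)$. So the orthogonal projector onto $\ker\mathcal D_w$ has zero derivative at every point of every segment of $\mathcal W'$, and it is constant. Finally, by (7), the graphs of the maps $T_w$, $w\in\mathcal W'$, fill a neighborhood of any one of them over $B$. □

After multiplication by $c_{i\alpha}$, the equation $\mathcal E_\xi=0$ reads $\partial_{x_j}(c_{i\alpha}V_\xi^i)=b\,c_{j\alpha}$. This is the equation of Hamilton-Jacobi type

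$$D^2_{xy}\Big[Z\cdot\nabla_xc-\frac a2|\nabla_xc|^2-b\,c\Big]=0. \tag{18}$$

*Proof of Theorem 4.* The operator $H$ is elliptic and self-adjoint, and its kernel consists of the constants. We apply the inverse function theorem in Hölder spaces and elliptic regularity. After shrinking $\mathcal W$, the map $w\mapsto\mu_w$ is, modulo constants, a homeomorphism onto a $C^\infty$ neighborhood of $\gamma$.

*The kernel is a fixed line.* Suppose that $(\nabla f,0,b)\in\ker\mathcal D_w$. At a maximum point and at a minimum point of $f$, the Hessian of $f$ equals $bg$. Hence $b=0$. Then $\nabla f$ solves a homogeneous linear ODE along every curve and vanishes somewhere, so $\nabla f=0$. Thus an element of the kernel is determined by $a$, and $\dim\ker\mathcal D_w\le1$.

If $v_\mu$ vanished for all $\mu$ in a nonempty open subset of $\mathcal U$, the trajectories starting there would be constant, and could not all end at $\gamma$. So $v_w\not\equiv0$ for a dense set of $w$. By (16), the kernel is nontrivial for a dense set of $w$, hence for all $w\in\mathcal W$ by semicontinuity.

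By Lemma 13, all these kernels are spanned by one triple $(\nabla f,-1,b)$, which satisfies (18) near the diagonal. By (7), $\nabla_xc(x,T_w(x))=-\nabla w(x)$. So (16) and the continuity of the law show that

$$v_w\text{ is a constant multiple of }\nabla(f-w)\qquad\text{whenever }\nabla(f-w)\not\equiv0 . \tag{19}$$

*The function $f$ is constant.* Consider
$$J(w)=\int\big[f(T_w^{-1}y)+c(T_w^{-1}y,y)\big]\,\mathrm d\gamma(y).$$
It is smooth on finite dimensional subspaces, and along a curve $w_s$ its derivative is $\int(f-w_s)\,\partial_s\mu_{w_s}$. Suppose that $f$ is not constant. The derivative of $J$ at $0$ in the direction $f$ is then $\int fHf<0$. Take a plane which contains $f$ and no nonzero constant. In it, the set $\{J=J(0)\}$ is a smooth curve near $0$. By (3) and (19), $F(\mu_w)$ is constant along this curve. This contradicts the strict minimality of $\gamma$.

*The cost.* Equation (18) now says that $\Theta=\frac12|\nabla_xc|^2-bc$ satisfies $D^2_{xy}\Theta=0$. Both $\Theta$ and $d\Theta$ vanish on the diagonal. Integrating first in $x$ and then in $y$, we find that
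$$\tfrac12|\nabla_xc|^2=b\,c$$
near the diagonal. Non-degeneracy implies $b>0$.

For fixed $y$, the function $\varrho=\sqrt{2c(\cdot,y)/b}$ vanishes only at $y$, and $|\nabla\varrho|=1$ on a punctured ball whose radius does not depend on $y$. Hence $\varrho\le\operatorname{dist}(\cdot,y)$ there. Conversely, if $x$ is close to $y$, the integral curve of $-\nabla\varrho$ issued from $x$ stays in this ball, because $c$ decreases along it. It reaches $y$ after a length $\varrho(x)$. Therefore $c=\frac b2\operatorname{dist}^2$ near the diagonal.

*The energy.* By (19), for $\mu\ne\gamma$ close to $\gamma$, the function $\psi_\mu$ is a multiple of the Kantorovich potential for the squared distance, up to a constant. By (15), $F$ is constant along the variations near $\gamma$ which preserve $W_2(\cdot,\gamma)$. It remains to connect two measures at the same distance from $\gamma$.

By the inverse function theorem again, the measures near $\gamma$ are the $\exp(\nabla\varphi)\#\gamma$ with $\varphi$ small in $C^\infty$. The maps $\exp(\nabla\varphi)$ are optimal by the proof of Lemma 7, so the distance to $\gamma$ is the Hilbert norm $\|\varphi\|=\|\nabla\varphi\|_{L^2(\gamma)}$. Fix a smooth orthonormal pair $\varphi_1,\varphi_2$. Move from $\varphi$ along a great circle to the closer of the two points $\pm\|\varphi\|\varphi_1$. Then move, if needed, to $\|\varphi\|\varphi_1$ along a circle in the plane of $\varphi_1,\varphi_2$. This path has constant norm and remains small in $C^\infty$. Hence $F$ depends only on $\|\varphi\|$ near $\gamma$. □

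*Proof of Theorem 5.* Let $T(x_0)\ne x_0$, and choose $B$ and $O$ around $x_0$. In any nonempty open subset of $\mathcal W$, pick $w$ minimizing $\dim\ker\mathcal D_w$. By semicontinuity this dimension is constant near $w$. By Lemma 13, every $(Z,a,b)$ in the kernel satisfies (18) near the graph of $T_w$.

Fix $x\in B$, and write $z=x-y$ and $\eta(z)=|z|^p/p$. Then (18) becomes
$$D^2_z\big(Z(x)\cdot\nabla\eta\big)+D^2\eta\,\big(DZ(x)-b\,\mathrm{Id}\big)-\frac a2D_z^2|z|^{2p-2}=0 .$$
This holds for $z$ in an open set, hence for all $z\ne0$ by analyticity. The three terms are homogeneous of degrees $p-3$, $p-2$ and $2p-4$. These are distinct since $p\neq1,2$, so each term vanishes. The third gives $a=0$. The first says that $|z|^{p-2}z\cdot Z(x)$ is affine in $z$, so $Z(x)=0$. As $x$ was arbitrary, the second gives $b=0$.

The kernel is therefore trivial for an open dense set of $w$. By (16), $v_w=0$ on $B$ for a dense set of $w$. By continuity of the law, $v_\mu(x_0)=0$.

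Finally, suppose that optimal transport is provided globally and that $\mu\ne\gamma$. The first part applies to every $\mu_t$, whose optimal map is $T\circ S_t^{-1}$. Thus $\partial_tS_t(x)=0$ whenever $S_t(x)\ne T(x)$. The points of the nonempty open set $\{x: T(x)\ne x\}$ never move, which contradicts $S_\infty=T$ almost everywhere. □

**Concluding remarks.** Our results concern exact optimality for autonomous laws. They do not exclude nonlocal evolutions which are not Wasserstein gradient flows, such as the constrained flows of [6], which do converge to the Brenier map. Nor do they measure how far a flow map is from being optimal.

In the plane, the commutation of $D^2\psi$ with $DT$ is a single hyperbolic equation for $\psi$, with infinitely many independent local solutions near a simple point. This is why we use the energy when $d=2$. We do not know whether (4) holds in that case for all continuous potential laws which provide optimal transport on an open set.

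## References

[1] Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient flows in metric spaces and in the space of probability measures*. Birkhäuser, 2008.

[2] Yann Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

[3] Dario Cordero-Erausquin and Alessio Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39(12):7101–7112, 2019.

[4] Giacomo Cozzi and Filippo Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *arXiv:2405.06313*, 2024.

[5] Johannes J. Duistermaat and Lars Hörmander. Fourier integral operators. II. *Acta Mathematica*, 128:183–269, 1972.

[6] Théo Dumont, Théo Lacombe, and François-Xavier Vialard. Learning Monge maps with constrained drifting models. *arXiv:2603.25182*, 2026.

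[7] Valentin Khrulkov, Gleb Ryzhakov, Andrei Chertkov, and Ivan Oseledets. Understanding DDPM latent codes through optimal transport. *arXiv:2202.07477*, 2022.

[8] Young-Heon Kim and Robert J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society*, 12(4):1009–1040, 2010.

[9] Young-Heon Kim and Emanuel Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354(3):827–862, 2012.

[10] Hugo Lavenant and Filippo Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 133:108225, 2022.

[11] Robert J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128(1):153–179, 1997.

[12] Øystein Ore. Linear equations in non-commutative fields. *Annals of Mathematics*, 32(3):463–477, 1931.

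[13] Filippo Santambrogio. *Optimal transport for applied mathematicians*. Birkhäuser, 2015.

[14] Anastasiya Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Communications in Contemporary Mathematics*, 23(6), 2021.
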